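\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{{\cal X}}
\newcommand{\YY}{{\cal Y}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\KL}{{\rm KL}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\begin{document}

\title{Extending functions with bounded differences\\ into arbitrary metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a function of $n$ independent discrete variables, with values in an arbitrary metric space, be Lipschitz for the Hamming distance on a set of probability $1-p$. We show that it has a random extension to the whole space whose mean differences are larger by a factor $O(1+p\log n)$, and that this order is optimal. If its values may be changed on a set of probability $\epsilon$, the optimal factor becomes $1+p\log(1+p/\epsilon)$, free of the dimension. The construction yields McDiarmid's inequality on a subset for functions with values in any Banach space of type 2. We also prove a dimension-free extension theorem for smooth log-concave measures and arbitrary norms.
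\end{abstract}

\section{Introduction}
Let $\XX=\XX_1\times\dots\times\XX_n$ be a product of finite sets, and let $X\in\XX$ have independent entries and a law $\mu=\mu_1\otimes\dots\otimes\mu_n$ which charges every point. For $c\in(0,\infty)^n$ write
$$d_c(x,y)=\sum_{j=1}^n c_j\indic(x_j\ne y_j),\qquad \bar c=\sum_{j=1}^n c_j,\qquad |c|^2=\sum_{j=1}^n c_j^2 .$$
Throughout, $\YY\subset\XX$ is nonempty and $p=\PP[X\notin\YY]$.
\begin{definition}[Lipschitz on a subset]
A function $f$ with values in a metric space $(M,d_M)$ is $c$-Lipschitz on $\YY$ if $d_M(f(x),f(y))\le d_c(x,y)$ for all $x,y\in\YY$.
\end{definition}
For $\YY=\XX$ this is the bounded differences condition of McDiarmid~\cite{mcdiarmid}. For a general $\YY$, real functions still concentrate.
\begin{proposition}[Combes \cite{combes}]\label{prop:combes}
If $f:\XX\to\RR$ is $c$-Lipschitz on $\YY$, then for all $t\ge0$
$$\PP\big[f(X)-\EE[f(X)|X\in\YY]\ge t+p\bar c\big]\le p+\exp(-2t^2/|c|^2).$$
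\end{proposition}
The hypothesis in \cite{combes} is phrased for pairs that differ in one entry, but the proof uses it for all pairs, which is stronger. That proof replaces $f$ by McShane's extension~\cite{mcshane}, which has bounded differences on all of $\XX$, so that independence can be used again.

McShane's formula relies on the order of the real line. We ask what remains of it when $f$ takes values in another space, as an estimator, a clustering or a matching does. Worst-case differences cannot be preserved.
\begin{example}\label{ex:gap}
Let $X$ be uniform on $\{-1,1\}^n$, $c=(1,...,1)$, $k=n^{2/5}$ and $\YY=\{|\sum_j x_j|\ge k\}$, so that $p=O(n^{-1/10})$. The function $f(x)=\frac k2\,{\rm sign}(\sum_jx_j)$, with values in $M=\{\pm\frac k2\}$, is $c$-Lipschitz on $\YY$. Any extension $g:\XX\to M$ has $\EE[g(X)\sum_jX_j]=\Omega(k\sqrt n)$, so it jumps by $k$ along a fraction $\Omega(n^{-1/2})$ of the edges of the cube. Even the mean square of its differences is $\Omega(n^{3/10})$.
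\end{example}
This leaves the first moment. Let $X^{(j)}$ be $X$ with its $j$-th entry resampled independently. Random functions are always independent of these vectors.
\begin{definition}[bounded mean differences]
A random function $g:\XX\to M$ has $c$-bounded mean differences if $\EE[d_M(g(X),g(X^{(j)}))]\le c_j$ for every $j$.
\end{definition}
We prove that extension in this sense is possible for every subset and every target, and we determine the order of the loss. On the cube, an exact extension with a constant loss can be guaranteed if and only if $p=O(1/\log n)$.

\section{Related work}
Concentration of real functions whose differences are bounded on a likely event is studied in \cite{kutin,warnke,combes}. For other targets, Lipschitz extension is dimension dependent. From subsets of an $n$-dimensional normed space into Banach spaces the loss is $O(n)$ \cite{jls,leenaor}, and for every norm it is at least a power of $n$ \cite{naor}.

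Extension into arbitrary metric spaces with control of expected distances is the $0$-extension problem \cite{ckr,fhrt}. The general bound $O(\log|\YY|/\log\log|\YY|)$ is $O(n/\log n)$ on the cube. For $p\le1/2$, sending each point to a nearest point of $\YY$ gives $O(\sqrt n)$, and we know of no better published bound. Bijections from a cube onto a dense subset with small average stretch are considered in \cite{bcs,bs}, where the general bound is also $O(\sqrt n)$. Those maps need not fix any point, and fixing points is what causes our lower bound.

For functions on the whole cube with values in a space of type 2, concentration at scale $|c|$ is due to Ivanisvili, van Handel and Volberg \cite{ivv}. Subsets of the cube have been treated through Markov type \cite{blmn}, which covers 2-smooth spaces \cite{npss}, and by finding approximate copies of smaller cubes inside them \cite{kk}. Our inequality needs only type 2, which is necessary.

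Our map is of the perturb-and-MAP kind \cite{py}. Its analysis uses Han's dual total correlation \cite{han}, which Austin \cite{austin} related to closeness to mixtures of product measures. The model for the argument is the fact that relative entropy controls the derivative of the Brenier map \cite{talagrand,cordero}. Transport onto measures with a capped density is studied in \cite{dmsv}.

\section{Extension with bounded mean differences}
\subsection{Statement}
For $\epsilon>0$ set
$$L=p\big(1+\log(1+p/\epsilon)\big),\qquad K=26+288L .$$
\begin{proposition}\label{prop:main}
For all $\YY$, $c$ and $\epsilon>0$ there is a random map $R:\XX\to\YY$ such that $\PP[X\in\YY,\,R(X)\ne X]\le\epsilon$ and
$$\EE\big[d_c(R(X),R(X^{(j)}))\big]\le Kc_j\qquad\text{for every }j .$$
Hence, if $f:\YY\to M$ is $c$-Lipschitz, then $g=f\circ R$ has $Kc$-bounded mean differences and $\PP[X\in\YY,\,g(X)\ne f(X)]\le\epsilon$.
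\end{proposition}
Redefining $R(x)=x$ on all of $\YY$ adds at most $2\epsilon\bar c$ to each mean difference. The choice $\epsilon=\min_jc_j/\bar c$ then gives an exact extension.
\begin{corollary}\label{cor:exact}
Every $c$-Lipschitz $f:\YY\to M$ has a random extension $g:\XX\to M$, always equal to $f$ on $\YY$, with $K'c$-bounded mean differences, where $K'=O(1+p\log(\bar c/\min_jc_j))$. For equal weights $K'=O(1+p\log n)$.
\end{corollary}
We add three comments.
\begin{itemize}
\item[(i)] With $\epsilon=p$ the loss is a universal constant, and the exceptional probability only grows from $p$ to $2p$. No constant depends on the alphabets, the marginals or $M$.
\item[(ii)] If $M$ is a Banach space, averaging makes the extension in Corollary~\ref{cor:exact} deterministic. For any $M$, some realization satisfies the sum of the $n$ bounds. In particular, the cube has a retraction onto each nonempty subset which stretches the average edge by $O(\log n)$.
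\item[(iii)] Section~\ref{sec:lower} shows that both $K$ and the factor $1+p\log n$ have the optimal order.
\end{itemize}
The map $R$ sends $x$ to a nearby point of $\YY$ for a random cost, with a penalty on points that would receive too much mass. The law of $R(X)$ then has relative entropy at most $L$. This forces the cells of the map to resemble orthants, and such cells have few faces across which many entries change.

\subsection{Proof}
For $v\in\RR^n$ and $F\subset\{1,...,n\}$ write $v(F)=\sum_{j\in F}v_j$. We write $v_{-j}$ and $v_{<j}$ for the entries other than $j$ and before $j$. We may assume $1-p>\epsilon$, since otherwise a constant map works.

\paragraph{Step 1: the map.}
Fix scales $s\in(0,\infty)^n$, to be chosen in Step 4. Let $G_j(a)$, for $j\le n$ and $a\in\XX_j$, be independent Gumbel variables with
$$\PP[G_j(a)\le t]=\exp\big(-\mu_j(a)e^{-t/s_j}\big).$$
For constants $W_a\in[-\infty,\infty)$, not all infinite, the maximizer of $G_j(a)+W_a$ has a law proportional to $\mu_j(a)e^{W_a/s_j}$. We may therefore take $X_j=\arg\max_aG_j(a)$. For $w\in\RR^\YY$ let
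$$T=\arg\max_{y\in\YY}\Big\{w(y)+\sum_jG_j(y_j)\Big\},$$
which is almost surely unique. Let $\nu$ be its law and $\Psi(w)$ the expected maximum. The function $\Psi$ is convex and differentiable, with gradient $\nu$.

If $p=0$ take $w=0$. Otherwise put $\Lambda=1+p/\epsilon$ and let $w$ minimize
$$\Psi(w)-\Lambda\sum_{y\in\YY}\mu(y)w(y)\qquad\text{over } w\le0 .$$
A minimizer exists because $\Psi(w)-\max w$ is bounded below and $\Lambda(1-p)>1$. The optimality conditions give $\nu(y)\le\Lambda\mu(y)$, with equality on $S=\{w<0\}$. If $X\in\YY\setminus S$, then $X$ maximizes every term in the definition of $T$, so $T=X$. It follows that $\mu\le\nu\le\Lambda\mu$ on $\YY$. Since $\sum_{\YY}(\nu-\mu)=p$ and $u\log u\le(u-1)(1+\log\Lambda)$ on $[1,\Lambda]$,
\begin{equation}\label{eq:cap}
\mu(S)\le\frac p{\Lambda-1}=\epsilon,\qquad \KL(\nu\|\mu)\le L .
\end{equation}

For every $j$ and $a$, draw independently a vector $G_j^a$ with the law of $G_j$ given $X_j=a$. Let $R(x)$ be the value of $T$ at $(G_1^{x_1},...,G_n^{x_n})$. Then $R$ fixes $\YY\setminus S$. Let $T^{(j)}$ be the value of $T$ after resampling the vector $G_j$. If resampling leaves $X_j$ unchanged, $R$ does not change. Given two distinct values of the $j$-th entry, $(R(X),R(X^{(j)}))$ and $(T,T^{(j)})$ have the same law. Therefore
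\begin{equation}\label{eq:RT}
\EE[d_c(R(X),R(X^{(j)}))]\le\EE[d_c(T,T^{(j)})].
\end{equation}

\paragraph{Step 2: an entropy bound.}
\begin{lemma}\label{lem:entropy}
For each $y\in\YY$ and each $j$, let $V_j^y$ be a function of $G_j$. Put $\pi^y=\PP[T=y|V_1^y,...,V_n^y]$ and $\ell_j^y=\PP[T=y|V_j^y,G_{-j}]$. Then
$$\EE\Big[\log\pi^T-\sum_j\log\ell_j^T\Big]\le L .$$
\end{lemma}
\begin{proof}
Fix $y$ and let $q_j^y=\PP[T=y|G_{-j}]$. The variables $V_j^y$ are independent, and given $T=y$ they have joint density $\pi^y/\nu(y)$ with respect to their original law. Relative entropy with respect to a product measure is at most the sum of the mean relative entropies of each entry given the others \cite[Chapter 4]{blm}. By convexity, the $j$-th term can only grow if we condition on all of $G_{-j}$. Given $T=y$ and $G_{-j}$, the density of $V_j^y$ is $\ell_j^y/q_j^y$. Thus
$$\EE\big[\log(\pi^y/\nu(y))\,\big|\,T=y\big]\le\sum_j\EE\big[\log(\ell_j^y/q_j^y)\,\big|\,T=y\big].$$
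Averaging over $y$ bounds the quantity in the lemma by $\sum_jH(T|G_{-j})-H(T)$, where $H$ is Shannon entropy. Given $G_{-j}$, the entry $T_j$ determines $T$, so $H(T|G_{-j})\le H(T_j)$. Finally $\sum_jH(T_j)-H(T)\le\KL(\nu\|\mu)$, because $\mu$ is a product measure.
\end{proof}

\paragraph{Step 3: the faces of a cell.}
Let $Q=Q_1\otimes\dots\otimes Q_n$ be a probability measure on $\RR^n$ with marginal densities $\rho_j$. Let ${\cal F}$ be a family of nonempty sets of indices and
$$D=\{z: z(F)\ge b_F\text{ for all }F\in{\cal F}\},\qquad Q(D)>0 .$$
Let $D_j$ be the set of $z_{-j}$ that satisfy the constraints not involving $j$. Over such a point, the section of $D$ is $\{z_j\ge\theta_j\}$ and has measure $\ell_j$, where
$$\theta_j=\max_{F\ni j}\{b_F-z(F\setminus\{j\})\},\qquad \ell_j=Q_j([\theta_j,\infty)).$$
We use the conventions $\max\emptyset=-\infty$ and $\rho_j(\pm\infty)=0$. For almost every $z_{-j}$ at most one set attains the maximum, and we call it $F_j$.

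On the face $\{z\in D:z(F)=b_F\}$ define the measure $\sigma_F=\prod_i\rho_i(z_i)\,dz_{-j}$, where $j\in F$. It does not depend on the choice of $j$, since the changes of coordinates have Jacobian $\pm1$. For $j\in F$ and any function $\phi\ge0$ of $z_{-j}$,
\begin{equation}\label{eq:face}
\int\phi\,d\sigma_F=\int_{D_j}\phi\,\rho_j(\theta_j)\,\indic(F_j=F)\,dQ_{-j}.
\end{equation}
Let $|\sigma_F|$ be the total mass of $\sigma_F$. For $Z$ with law $Q(\cdot|D)$, set
$$\Delta=\log Q(D)-\sum_j\EE[\log\ell_j(Z_{-j})].$$
This is the dual total correlation of $Z$. It vanishes when $D$ is an orthant.
\begin{lemma}\label{lem:faces}
Let $\beta\in[0,\infty)^n$. Assume that $\rho_j(t)\le Q_j([t,\infty))/s_j$ for all $t$ whenever $\beta_j>0$. Then
$$\sum_{F\in{\cal F}}|\sigma_F|\,\beta(F)^2\le Q(D)\,(26+288\Delta)\sum_j\frac{\beta_j^2}{s_j}.$$
\end{lemma}
\begin{proof}
Normalize so that $\sum_j\beta_j^2/s_j=1$, and order the indices so that $\beta_1\le\dots\le\beta_n$. Put $\eta(a,b)=1-\min(a,b)/\max(a,b)$.

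We first show that $\ell_j$ can be predicted from $Z_{<j}$. Let $U_j=Q_j([Z_j,\infty))$. Given $Z_{-j}$, it has the uniform density $u_{\ell_j}$ on $[0,\ell_j]$. Let $h_j$ be its density given $Z_{<j}$. The vector $U$ almost surely determines $Z$ entry by entry, and it is uniform on a set of volume $Q(D)$. So $\prod_jh_j(U_j)=1/Q(D)$, which gives
$$\Delta=\sum_jI_j,\qquad I_j=\EE[\KL(u_{\ell_j}\|h_j)]\ge\EE\big\|\sqrt{u_{\ell_j}}-\sqrt{h_j}\big\|_2^2 .$$
Let $\ell_j'$ be a conditionally independent copy of $\ell_j$ given $Z_{<j}$. Since $\|\sqrt{u_a}-\sqrt{u_b}\|_2^2\ge\eta(a,b)$, the variance identity in $L^2$ gives $\EE[\eta(\ell_j,\ell_j')]\le2I_j$. Write $\ell_j'$ as a function of $Z_{<j}$ and an independent uniform variable, and fix a suitable value of the latter. We obtain positive functions $\tau_j(z_{<j})$ with
\begin{equation}\label{eq:predict}
\sum_j\EE[\eta(\ell_j,\tau_j)]\le2\Delta .
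\end{equation}

Next we show that few entries lie close to their predicted boundary. Define
$$\delta_j=s_j\,\eta\big(Q_j([z_j,\infty)),\tau_j\big),$$
a function of $z_1,...,z_j$. A uniform variable $U$ on any interval $[0,\ell]$ satisfies $\PP[\eta(U,\tau)\le t]\le1-(1-t)^2\le 2t$ for $t<1$. Hence $\PP[\delta_j\le t\,|\,Z_{<j}]\le2t/s_j$ for all $t\ge0$. For $\beta_j>0$ and integers $k\ge1$ let
$$A_{j,k}=\sum_{i<j}\frac{\beta_i}{\beta_j}\indic(\delta_i\le k\beta_i\beta_j),\qquad N_j=\sup_{k\ge1}(A_{j,k}-5k)_+ .$$
Because $\beta_i\le\beta_j$ and $e^u\le1+(e-1)u$ on $[0,1]$, successive conditioning gives
$$\EE[e^{A_{j,k}}]\le\prod_{i<j}\Big(1+2(e-1)k\frac{\beta_i^2}{s_i}\Big)\le e^{2(e-1)k}.$$
Therefore $\EE[N_j]\le\sum_{k\ge1}e^{(2e-7)k}\le1$.

Now fix any point $z$ and any set $F$ on which $\beta$ is positive. Let $j\in F$, $t>0$ and $k=\lceil t/\beta_j\rceil$. Separating the indices according to whether $\delta_i>t\beta_i$,
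$$\sum_{i\in F,\,i<j}\beta_i\le\frac{\delta(F)}t+\beta_jA_{j,k}\le\frac{\delta(F)}t+5t+\beta_j(5+N_j).$$
Let $t$ tend to $\sqrt{\delta(F)}$, multiply by $2\beta_j$, add $\beta_j^2$ and sum over $j\in F$:
$$\beta(F)^2\le12\beta(F)\sqrt{\delta(F)}+\sum_{j\in F}\beta_j^2(11+2N_j).$$
The first term on the right is at most $\beta(F)^2/2+72\delta(F)$. So for every $z$ and every $F$,
\begin{equation}\label{eq:point}
\beta(F)^2\le\sum_{j\in F,\,\beta_j>0}\big[144\delta_j+\beta_j^2(22+4N_j)\big].
\end{equation}

On the face of $F$ we have $z_j=\theta_j$ for each $j\in F$. There the $j$-th term of \eqref{eq:point} equals
$$\phi_j=144s_j\eta(\ell_j,\tau_j)+\beta_j^2(22+4N_j),$$
which depends only on $z_{-j}$. The law of $Z_{-j}$ is $\indic_{D_j}\ell_j\,dQ_{-j}/Q(D)$, and $\rho_j(\theta_j)\le\ell_j/s_j$. So \eqref{eq:face} gives
$$\sum_{F\ni j}\int\phi_j\,d\sigma_F\le Q(D)\,\EE[\phi_j]/s_j .$$
Integrate \eqref{eq:point} against $\sigma_F$, sum over $F$, and use \eqref{eq:predict} and $\EE[N_j]\le1$.
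\end{proof}

\paragraph{Step 4: from faces to mean differences.}
Fix $y\in\YY$, let $V_j^y=(G_j(a))_{a\ne y_j}$, and condition on these vectors. In terms of the remaining variables $z_j=G_j(y_j)$, the event $T=y$ is, up to a null set, a set $D$ as in Step 3. Here $b_F$ is the maximum of $w(y')-w(y)+\sum_{j\in F}G_j(y_j')$ over the points $y'\in\YY$ that differ from $y$ exactly on $F$. The hypothesis of Lemma~\ref{lem:faces} holds for Gumbel laws, because $ue^{-u}\le1-e^{-u}$.

Let $m_F$ be the expectation of $|\sigma_F|$ over $V^y$, summed over $y$. Lemma~\ref{lem:entropy} says that $\sum_y\EE[Q(D)\Delta]\le L$. Hence
\begin{equation}\label{eq:quad}
\sum_Fm_F\,c(F)^2\le K\sum_j\frac{c_j^2}{s_j}.
\end{equation}
We claim that for $j\in F$,
\begin{equation}\label{eq:resample}
\PP[T\text{ and }T^{(j)}\text{ differ exactly on }F]=s_jm_F .
\end{equation}
Condition on $G_{-j}$. Let $y^a$ be the best point of $\YY$ with $j$-th entry $a$, and let $W_a$ be its score without the $j$-th term, or $-\infty$ if there is no such point. Put $\alpha_a=\mu_j(a)e^{W_a/s_j}$ and $\alpha=\sum_a\alpha_a$. Then $(T,T^{(j)})=(y^a,y^b)$ with probability $\alpha_a\alpha_b/\alpha^2$.

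Now compute $m_F$ by \eqref{eq:face}. The condition $z_{-j}\in D_j$ means that $y=y^a$ for some $a$. In that case $\theta_j=\max_{b\ne a}(G_j(b)+W_b)-W_a$, and $F_j$ is the set on which $y^a$ differs from the maximizing $y^b$. Integrating over the value $t$ of this maximum, the pair $(a,b)$ contributes
$$\int_\RR\frac{\alpha_a\alpha_b}{s_j^2}e^{-2t/s_j}\exp\big(-\alpha e^{-t/s_j}\big)\,dt=\frac{\alpha_a\alpha_b}{s_j\alpha^2}.$$
This proves \eqref{eq:resample}.

Given $\lambda\in(0,\infty)^n$, choose $s_j=c_j/\lambda_j$. If $T\ne T^{(j)}$, they differ in entry $j$. So \eqref{eq:RT}, \eqref{eq:resample} and \eqref{eq:quad} yield
$$\sum_j\lambda_j\EE[d_c(R(X),R(X^{(j)}))]\le\sum_jc_j\sum_{F\ni j}m_Fc(F)=\sum_Fm_Fc(F)^2\le K\sum_j\lambda_jc_j .$$
The vectors of mean differences of all random maps $R:\XX\to\YY$ with $\PP[X\in\YY,R(X)\ne X]\le\epsilon$ form a compact convex set. The minimum of $\langle\lambda,\cdot\rangle$ on this set is at most $K\langle\lambda,c\rangle$ for all positive $\lambda$, and by continuity for all nonnegative $\lambda$. By the separation theorem, the set contains a vector whose entries are at most those of $Kc$. This proves Proposition~\ref{prop:main}.

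\section{Examples}
The first example shows that the bounds above cannot be improved. The second carries the argument of \cite{combes} over to vector-valued functions. On the cube, $x\oplus j$ denotes $x$ with its $j$-th entry flipped. The mean difference under flipping is twice that under resampling.

\subsection{A set which forces a logarithmic loss}\label{sec:lower}
Let $X$ be uniform on $\{-1,1\}^n$ and let $d$ be the Hamming distance. We take $M=\YY$ and $f$ the identity.
\begin{proposition}\label{prop:lower}
There is a universal $\gamma>0$ with the following property. For all $n$, $p\in(0,1)$ and $\epsilon\ge0$, there is a set $\YY$ with $\PP[X\notin\YY]\le p$ such that every random map $R$ into $\YY$ with $\PP[X\in\YY,R(X)\ne X]\le\epsilon$ satisfies
$$\kappa:=\frac1n\sum_j\EE[d(R(X),R(X\oplus j))]\ge\gamma\,p\log\min(n,p/\epsilon)-1 .$$
\end{proposition}
For $\epsilon\le1/4$ the choice $\YY=\XX$ forces $\kappa\ge1/2$. Together, these bounds match Proposition~\ref{prop:main} when $n\ge p/\epsilon$, and Corollary~\ref{cor:exact} when $\epsilon=0$. The set $\YY$ has one large hole containing sparse, well separated islands.

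\begin{proof}
Let $N=\min(n,p/\epsilon)$ and $k=\lfloor(\log N)/20\rfloor$. By taking $\gamma$ small we may assume that $N$ is large, that $p\ge1/\log n$ and that $\kappa\le k$.

Put $r=\lfloor n/4\rfloor$ and $b=n^{1/3}$, and let $|x|$ count the entries equal to $1$. Let $a$ be the least integer with $\PP[|X|>a]\le p$. Each value of $|X|$ has probability at most $n^{-1/2}$, so $\PP[|X|\ge a+2b]\ge p/2$.

Take $m=\lfloor2^n/(20\binom n{r+k})\rfloor$ centres $o_1,...,o_m$. Call a point $i$-private if its distance to every $o_l$ with $l\ne i$ exceeds $r+k$. Let $\YY_i$ be the set of $i$-private points at distance $r$ from $o_i$. Distinct sets $\YY_i$ are at distance more than $k$ from each other. Define
$$\YY=\{|x|\le a\}\cup\YY_1\cup\dots\cup\YY_m .$$

Pick $i$ uniformly, then a uniform point $U$ at distance $r$ from $o_i$. Take $k$ uniform steps away from $o_i$, ending at $W$. Let ${\cal E}$ be the event that $U$ and $W$ are $i$-private and $|W|\ge a+2b$. A ball of radius $r+k$ has at most $2\binom n{r+k}$ points. So if the centres are independent and uniform, then $W$ is uniform and, given the path, each privacy condition fails with probability at most $1/10$. We can thus fix centres for which $\PP[{\cal E}]\ge0.4p$.

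On ${\cal E}$, each of $U$ and $W$ determines $i$. Since $\binom n{r+k}\le3^k\binom nr$, for all $x$
$$\PP[{\cal E},W=x]\le40\cdot2^{-n},\qquad\PP[{\cal E},U=x]\le40\cdot3^k2^{-n}.$$
Each step has at least $n/2$ choices. On ${\cal E}$, the law of the path is therefore at most $40\cdot6^k$ times that of a stationary simple random walk. As $6^k\le N^{0.09}$, we get
\begin{align*}
\PP[{\cal E},R(U)\ne U]&\le40\cdot3^k\epsilon\le p/10,\\
\PP[{\cal E},d(R(U),R(W))>b/2]&\le80\cdot6^kk\kappa/b\le p/10 .
\end{align*}
Write $e(x)=d(x,R(x))$. With probability at least $0.2p$, the event ${\cal E}$ holds and $e(W)\le k+b/2\le b$. Hence $\PP[|X|\ge a+2b,\,e(X)\le b]\ge p/200$.

Let $\chi(x)$ be the truncation to $[0,1]$ of $(\min(|x|-a,2b)-e(x))/b$. Then $\EE[\chi(X)]\ge p/200$. If $\chi(x)>0$, then $|R(x)|>a$, so $R(x)$ lies in a unique $\YY_i$, and $\langle x,o_i\rangle\ge n-2r-4b\ge n/3$. In that case put $\phi(x)=\chi(x)o_i$, and otherwise put $\phi(x)=0$. Then
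$$\frac{np}{600}\le\sum_j\EE[X_j\phi_j(X)]\le\frac12\sum_j\EE|\phi_j(X)-\phi_j(X\oplus j)| .$$
Consider an edge whose images under $R$ are at distance $t$. Along it $\chi$ changes by at most $(2+t)/b$. So does $\phi_j$, unless the images lie in different islands, in which case $t>k$. In all cases $\phi_j$ changes by at most $(2+t)/b+2t/k$. We conclude that
$$\frac p{600}\le\frac{2+\kappa}{2b}+\frac\kappa k\le\frac p{1200}+\frac\kappa k ,$$
so $\kappa\ge pk/1200$.
\end{proof}

\subsection{Vector-valued functions}
A Banach space $B$ has type 2 with constant $T_2$ if $\EE\|\sum_j\pm v_j\|^2\le T_2^2\sum_j\|v_j\|^2$ for all finite families of vectors, the signs being independent and uniform. In this subsection the entries of $X$ may take values in any standard Borel spaces, $\YY$ and $f$ are Borel, and $B$ is separable. The letter $C$ denotes universal constants.
\begin{proposition}\label{prop:vector}
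Let $f:\XX\to B$ be $c$-Lipschitz on $\YY$, with $p\le1/2$. Then for all $t\ge0$
$$\PP\Big[\big\|f(X)-\EE[f(X)|X\in\YY]\big\|\ge CT_2|c|+t\Big]\le p+\exp(-2t^2/|c|^2).$$
\end{proposition}
Linear functions on the whole cube show that an inequality of this form can hold only in a space of type 2.

\begin{proof}
{\it Extension on the cube.} First let $X$ be uniform on $\{0,1\}^n$ with $\PP[X\in\YY]\ge1/8$. Apply Step 1 with $s_j=1$ and $\epsilon=1/32$, so that $L\le5$. The function $g(x)=\EE[f(T)|X=x]$ equals $f$ on $\YY\setminus S$. We show that
\begin{equation}\label{eq:cube}
\EE\|g(X)-\EE g(X)\|\le CT_2|c| .
\end{equation}
The variables $\xi_j=G_j(1)-G_j(0)$ have the logistic density $\rho$. We have $X_j=\indic(\xi_j>0)$, and $T$ maximizes $w(y)+\langle\xi,y\rangle$. Given $X=x$, the density $\rho_j^x$ of $\xi_j$ is $2\rho$ on an open half-line and $0$ elsewhere. As $\xi_j$ varies, $T$ changes at most once, at a threshold $t_j$ and on a set of entries $F_j\ni j$, both functions of $\xi_{-j}$. We set $t_j=\pm\infty$ if there is no change. For $j\in F$ let
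$$m_F(x)=\EE[\rho_j^x(t_j)\indic(F_j=F)\,|\,X=x].$$
By \eqref{eq:face}, this is the total mass of the faces shared by cells $\{T=y\}$ and $\{T=y'\}$ with $y,y'$ differing exactly on $F$. It does not depend on $j\in F$.

Given $X=x$, the cell of $y$ has the form of Step 3 in the variables $z_j=(2y_j-1)\xi_j$. When $y_j=x_j$ we have $z_j=|\xi_j|$, which satisfies the hypothesis of Lemma~\ref{lem:faces}. Apply the lemma to each cell, with $\beta$ restricted to $\{j:y_j=x_j\}$. On a face shared by $y$ and $y'$, each $j\in F$ is retained for exactly one of the two cells. Using $(u+v)^2\le2u^2+2v^2$, we get for all $\beta\ge0$
$$\sum_Fm_F(x)\beta(F)^2\le2K(x)|\beta|^2 .$$
Here $K(x)$ is the mean of $26+288\Delta$ over the cells, and $\EE[K(X)]\le K$ by Lemma~\ref{lem:entropy} with $V_j^y=X_j$. By Cauchy--Schwarz, the vector $a_j(x)=\sum_{F\ni j}m_F(x)c(F)$ satisfies $|a(x)|\le2K(x)|c|$.

Couple the laws of $\xi$ given $x$ and given $x\oplus j$ by changing the sign of $\xi_j$. Then $T$ changes only if $|\xi_j|\ge|t_j|$, which has conditional probability $2/(1+e^{|t_j|})\le4\rho(t_j)$. On the event $t_j=0$ we have $F_j=\{j\}$ almost surely, since otherwise $t_j$ is one of finitely many nonconstant affine functions of $\xi_{-j}$. Hence
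$$\|g(x)-g(x\oplus j)\|\le b_j(x)+b_j(x\oplus j),\qquad b_j=2a_j+c_j/2 .$$
Write $\partial_ju(x)=(u(x)-u(x\oplus j))/2$ and
$$u_j(x)=\frac{b_j(x)}{b_j(x)+b_j(x\oplus j)}\big(g(x)-g(x\oplus j)\big).$$
Then $\partial_ju_j=\partial_jg$ and $\|u_j\|\le b_j$.

Let $P_t=\exp(-t\sum_j\partial_j)$. Lemma 2.1 of \cite{ivv} states that
$$\partial_jP_tu(x)=(e^{2t}-1)^{-1/2}\,\EE[\zeta_ju(x_t)].$$
Here $x_t$ is obtained by flipping each entry of $x$ independently with probability $(1-e^{-t})/2$, and $\zeta_j$ is the standardized indicator that entry $j$ is not flipped. Since $\partial_j$ commutes with $P_t$, we have $g-\EE g=\int_0^\infty\sum_j\partial_jP_tu_j\,dt$. For uniform $x$, the point $x_t$ is uniform and independent of $\zeta$. Symmetrization and type 2 now give
$$\EE\|g(X)-\EE g(X)\|\le\int_0^\infty\frac{\EE\|\sum_j\zeta_ju_j(X)\|}{\sqrt{e^{2t}-1}}\,dt\le\frac\pi{\sqrt2}\,T_2\,\EE|b(X)| .$$
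As $\EE|b(X)|\le(4K+1/2)|c|$, this proves \eqref{eq:cube}.

{\it General product spaces.} Let $X^0,X^1$ be independent copies of $X$. For $u\in\{0,1\}^n$ let $X^u=(X_j^{u_j})_j$, and let $\bar u$ be the opposite vertex. The set ${\cal A}=\{u:X^u\in\YY,\,X^{\bar u}\in\YY\}$ has expected density at least $1/4$. So its density is at least $1/8$ with probability at least $1/8$.

When this happens, apply the cube case to $u\mapsto f(X^u)$ on ${\cal A}$. For a fraction at least $1/16$ of all $u$, both $u$ and $\bar u$ lie in ${\cal A}\setminus S$. By \eqref{eq:cube} and Markov's inequality, $\|g(u)-g(\bar u)\|\le CT_2|c|$ outside a fraction $1/32$. Since $(X^u,X^{\bar u})$ has the law of $(X^0,X^1)$,
$$\PP\big[X^0,X^1\in\YY,\ \|f(X^0)-f(X^1)\|\le CT_2|c|\big]\ge1/256 .$$

We finish with the scalar argument of \cite{combes}. The McShane extension of $(x,x')\mapsto\|f(x)-f(x')\|$ from $\YY^2$ is nonnegative, universally measurable and has $(c,c)$-bounded differences. Its variance is therefore at most $|c|^2/2$ \cite[Corollary 3.2]{blm}, and the last display bounds its mean by $CT_2|c|$. With $v=\EE[f(X)|X\in\YY]$, Jensen's inequality gives $\EE[\|f(X)-v\|\,|\,X\in\YY]\le CT_2|c|$. The McShane extension of $\|f-v\|$ from $\YY$ is then at most $CT_2|c|$ with probability at least $1/4$, so by the same variance bound its mean is at most $CT_2|c|$. McDiarmid's inequality for this extension completes the proof.
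\end{proof}

\section{Extension in general normed spaces}
\subsection{Statement}
The same phenomenon occurs for continuous measures, whatever the norm. Let $\|\cdot\|$ be any norm on $\RR^n$. Let $X$ have law $\mu=e^{-V}dx$, where $V$ is convex and smooth with bounded second derivatives. For a map $R$ of locally bounded variation define
$${\cal D}_R(v)=\int e^{-V}\,d\|\partial_vR\| .$$
This equals $\EE\|\partial_vR(X)\|$ for smooth $R$, and in general it also counts jumps.
\begin{proposition}\label{prop:normed}
Let $\YY\subset\RR^n$ be Borel with $p=\PP[X\notin\YY]\in(0,1)$, and let $\epsilon>0$. There is a random map $R:\RR^n\to\YY$ of locally bounded variation such that $\PP[X\in\YY,R(X)\ne X]\le\epsilon$ and
$$\EE[{\cal D}_R(v)]\le\big(1+2\sqrt L\big)^2\|v\|\qquad\text{for every }v\in\RR^n .$$
\end{proposition}
Composing with $R$ again extends Lipschitz functions with values in any metric space.
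\begin{example}
For a standard Gaussian vector and $\epsilon=p$, the loss is $1+O(\sqrt p)$ in every dimension and for every norm.
\end{example}

\subsection{Proof}
Again assume $1-p>\epsilon$ and put $\Lambda=1+p/\epsilon$. Let $\lambda$ be a probability measure on the unit sphere of $\|\cdot\|$ whose support spans $\RR^n$. Choose linear coordinates in which $\int vv^\top d\lambda=I$. The identity $u=\int\langle u,v\rangle v\,d\lambda$ gives $\|u\|\le|u|$, the Euclidean norm. So for every matrix $A$,
\begin{equation}\label{eq:hs}
\int\|Av\|\,d\lambda(v)\le\|A\|_{\rm HS}.
\end{equation}

Let $\nu=h\mu$ minimize the quadratic transport cost from $\mu$ among probability measures with $h\le\Lambda\indic_\YY$. It exists by weak compactness. Let $R=\nabla\psi$, with $\psi$ convex, be the optimal map from $\mu$ to $\nu$ \cite{brenier}, modified on a null set so that it takes values in $\YY$.

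We have $R(x)=x$ almost everywhere on $\YY\cap\{h<\Lambda\}$. Otherwise, for some small $t>0$, leaving in place a fraction $t$ of the mass of $\{x\in\YY:h(x)\le\Lambda-t,\,R(x)\ne x\}$ would lower the cost and respect the constraint. Thus $1\le h\le\Lambda$ almost everywhere on $\YY$, and \eqref{eq:cap} holds with $S=\{h=\Lambda\}$.

The next computation is that of \cite{talagrand,cordero}, with the singular part retained. Write the distributional Hessian of $\psi$ as $A\,dx+\Sigma$, where $\Sigma$ is singular and both terms are positive semidefinite. By \cite{mccann}, $e^{-V}=h(R)e^{-V(R)}\det A$ almost everywhere. Convexity of $V$ and integration by parts give
\begin{align*}
L&\ge\int\big[V(R)-V-\log\det A\big]d\mu\ge\int\big[\langle\nabla V,R-x\rangle-\log\det A\big]d\mu\\
&=\int\big[{\rm tr}(A-I)-\log\det A\big]d\mu+\int e^{-V}d\,{\rm tr}\,\Sigma .
\end{align*}
The integration by parts is justified by a cutoff, as $R$ and $\nabla V$ belong to $L^2(\mu)$. Applying $u-1-\log u\ge\frac14\min((u-1)^2,|u-1|)$ to the eigenvalues of $A$, we obtain
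$$\int\|A-I\|_{\rm HS}\,d\mu+\int e^{-V}d\,{\rm tr}\,\Sigma\le2\sqrt L+4L .$$
By \eqref{eq:hs}, $\int{\cal D}_R\,d\lambda\le K_0:=1+2\sqrt L+4L$.

Each ${\cal D}_R$ obtained in this way is a finite seminorm, hence continuous on the sphere. Suppose that no finite mixture of these functions is bounded by $K_1:=(1+2\sqrt L)^2$ on the sphere. The Hahn--Banach theorem then gives a probability measure $\lambda$ with $\int{\cal D}_R\,d\lambda\ge K_1$ for all these maps. Since $K_1>K_0$, mixing $\lambda$ with a small amount of a measure of full support contradicts the bound just proved. This establishes the proposition.

\section{Conclusion}
Lipschitz functions on a subset of a product space can be extended into any metric space once differences are measured in the mean. The optimal loss has order $1+p\log n$ for an exact extension with equal weights, and order $1+p\log(1+p/\epsilon)$ when a set of probability $\epsilon$ may be altered. The same construction gives McDiarmid's inequality on a subset for all targets of type 2. We do not know whether Banach-valued functions admit extensions with bounded mean square differences, which Example~\ref{ex:gap} excludes for general targets.

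\end{document}
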